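\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\sg}{\mathrm{sign}}
\newcommand{\mg}{\mathrm{mag}}
\newcommand{\toP}{\xrightarrow{P}}

\title{\textbf{A Short Proof of the $\pi/(\pi-2)$ Sign-Magnitude\\
Asymmetry in a ReLU + RMSNorm Block}}
\author{Claude}
\date{Autonomous unpublished manuscript}

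\begin{document}
\maketitle

\begin{abstract}
A normalized network reacts more strongly to flipped weight signs than to an equally large increase in weight magnitudes. For a wide Gaussian ReLU + RMSNorm block, Dong Lei showed that the ratio of the two transverse output energies converges to $\pi/(\pi-2)+O(\sqrt p)$, where $p$ is the flip rate. We prove this theorem in full by one short argument that covers both perturbations. By reflection symmetry, ReLU halves the Gram matrix of the original and perturbed pre-activations, up to a single off-diagonal term. The area under a parabola bounds that term by $O(p^{3/2})$. The constant is then the ratio of two residual variances of one weight, $4p(1-p)$ and $4p(1-2/\pi)$. The proof needs no Price theorem, arc-cosine kernel formula, quadrant integral or trigonometric expansion, and it does not enumerate gate states. As a supplement, we give the limit in closed form for every $p$ and find the coefficient of $\sqrt p$, which the original paper left undetermined.
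\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

Language models with weights in $\{-1,0,+1\}$ can perform well \cite{ma}, which suggests that signs matter more than magnitudes. Dong Lei \cite[Theorem~3]{lei} made this comparison precise for a random two-layer ReLU block followed by RMSNorm \cite{zhang}. The first layer is perturbed in two ways, with the same expected squared Frobenius norm. Either each sign is flipped with probability $p$, or every magnitude is raised by a constant. To first order, RMSNorm sees only the component of the output change orthogonal to the output. In the wide limit, the squared length of this component is larger for sign flips by a factor $\pi/(\pi-2)+O(\sqrt p)$.

The proof in \cite[Appendix~A]{lei} has twelve steps and a three-part lemma. It computes a total energy and a radial fraction for each perturbation, by different methods, and splits expectations according to which ReLU gates switch. We show that most of this work can be avoided.

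\subsection{Contributions}

\begin{enumerate}
\item \textbf{One proof for both perturbations.} We prove the limit at every fixed $p\in(0,1/2)$ and the $O(\sqrt p)$ estimate, under the original assumptions (Theorem~\ref{thm:core}). The only tools quoted are textbook limit theorems and Chebyshev's inequality. The analysis of ReLU consists of the identity \eqref{eq:reflect} and the inequality \eqref{eq:parabola}.

\item \textbf{The exact limit.} One further integral, which the theorem does not need, gives the limit in closed form. It recovers the auxiliary expansions of \cite{lei} and shows that the order $\sqrt p$ is sharp (Corollary~\ref{cor:expansion}).
\end{enumerate}

\subsection{Related Work}

\paragraph{The asymmetry theorem.}
The model, the theorem and the only earlier proof we know are in \cite{lei}. We keep that paper's use of the bivariate central limit theorem with uniform integrability. It also bounds the probability of a gate switch through the Gaussian density at zero, and our Step~4 refines that idea.

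\paragraph{Bussgang decomposition.}
Writing a distorted signal as a multiple of the original plus an uncorrelated residual is the standard use of Bussgang's theorem \cite{bussgang}; see \cite{demir}. We apply it to a single weight. Anderson and Berg \cite{anderson} used the associated angle $\arccos\sqrt{2/\pi}$ to study binary networks.

\paragraph{Kernels of wide ReLU layers.}
Replacing a wide layer by an expectation goes back to Neal \cite{neal}. Cho and Saul \cite{cho} evaluated this expectation for ReLU, and Tsuchida et al.\ \cite{tsuchida} extended the formula to non-Gaussian weights by the central limit theorem. Giryes et al.\ \cite{giryes}, with a sign corrected by Gulcu and G\"ung\"or \cite{gulcu}, wrote it as half the linear kernel plus an explicit angular term. Up to normalization that term is our $\kappa$, and its cubic order can be read off their formula. We obtain both the splitting and the bound without evaluating the kernel. The reflection argument is familiar for diagonal entries from He et al.\ \cite{he}, and the $\chi^2$ identity in Step~2 is standard in proofs of the Johnson--Lindenstrauss lemma.

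\subsection{Paper Organization}

Section~\ref{sec:prelim} sets up the model and records the central limit theorem in the form we use. Section~\ref{sec:core} states and proves the theorem. Section~\ref{sec:beyond} derives the closed form. Sections~\ref{sec:discussion}--\ref{sec:conclusion} compare the proofs and conclude.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Notation}

\begin{table}[H]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning \\
\midrule
$u_+=\max(u,0)$, \ $u_-=\max(-u,0)$ & Positive and negative parts \\
$y=W_2\,\sigma(W_1\xhat)$ & Block output before RMSNorm \\
$y'=W_2\,\sigma(W_1'\xhat)$, \ $\Delta y=y'-y$ & Perturbed output and output change \\
$P_{y^\perp}=I-yy^\top/\|y\|^2$ & Transverse projector \\
$\Rad(\Delta y)=1-\|P_{y^\perp}\Delta y\|^2/\|\Delta y\|^2$ & Radial fraction \\
\bottomrule
\end{tabular}
\end{table}

The labels ``sign'' and ``mag'' name the perturbation and are omitted from statements that hold for both. RMSNorm is a multiple of the map $y\mapsto y/\|y\|$, whose derivative is $P_{y^\perp}/\|y\|$. This motivates the \emph{transverse energy} $\|P_{y^\perp}\Delta y\|^2$. Quotients may be defined arbitrarily where a denominator vanishes, since the proof shows that this event has probability tending to zero.

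\subsection{Assumptions}

The hypotheses and their labels are those of \cite{lei}, with $d$ written for $d_{\mathrm{out}}$.

\begin{itemize}
\item[\textbf{(A1)}] $W_1\in\R^{m\times n}$ and $W_2\in\R^{d\times m}$ are independent. The entries of $W_1$ are i.i.d.\ $N(0,1/n)$, and those of $W_2$ are i.i.d.\ $N(0,1/m)$.
\item[\textbf{(A2)}] The inputs $\xhat\in\R^n$ are unit vectors with $\|\xhat\|_\infty\to0$.
\item[\textbf{(A3)}] For the sign perturbation, $W_1'$ is obtained by negating the entries of $W_1$ independently, each with probability $p\in(0,1/2)$.
\item[\textbf{(A4)}] For the magnitude perturbation, $W_1'=W_1+2\sqrt{p/n}\,\sign(W_1)$.
\item[\textbf{(A5)}] $n,m,d\to\infty$ and $m/n\to\gamma\in(0,\infty)$.
\item[\textbf{(A6)}] $\sigma(u)=\ReLU(u)=u_+$, applied entrywise.
\end{itemize}

\subsection{The Central Limit Theorem}

\begin{fact}[Weighted CLT with moments]\label{fact:clt}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ centered vectors in $\R^2$ with finite fourth moments, and let $S$ be a centered Gaussian vector with the same covariance. Put $S_n=\sum_{j=1}^n\xhat_j\xi_j$, with $\xhat$ as in \textup{(A2)}. If $f$ is continuous and $|f(z)|\le C\|z\|^2$, then
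\[
\sup_n\E[f(S_n)^2]<\infty
\qquad\text{and}\qquad
\E f(S_n)\to\E f(S).
\]
\end{fact}

\begin{proof}
Fix $w\in\R^2$ and let $\eta_j=\langle w,\xi_j\rangle$. The independent centered variables $\xhat_j\eta_j$ have total variance $\E\eta_1^2$, and their fourth moments sum to at most $\|\xhat\|_\infty^2\E\eta_1^4\to0$. Lyapunov's theorem and the Cram\'er--Wold device give $S_n\to S$ in law. Expanding the fourth power gives $\E(\sum_j\xhat_j\eta_j)^4\le3\E\eta_1^4$. Hence $f(S_n)$ is bounded in $L^2$, so it is uniformly integrable and its mean converges. (See \cite[Sections~25, 27 and~29]{billingsley} for these tools.)
\end{proof}

\section{Core Result: The Asymmetry in Four Steps}\label{sec:core}

\subsection{Theorem Statement}

\begin{theorem}[{Sign-magnitude asymmetry; \cite[Theorem~3]{lei}}]\label{thm:core}
Assume \textup{(A1)--(A6)}.

\textup{\textbf{(Fixed $p$)}} For each $p\in(0,1/2)$, the two radial fractions converge in probability to constants $\Rad^{\sg}(p),\Rad^{\mg}(p)<1$, the ratio $\E\|\Delta y^{\sg}\|^2/\E\|\Delta y^{\mg}\|^2$ converges to a constant $R_A(p)$, and
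\begin{equation}\label{eq:fixed}
\frac{\|P_{y^\perp}\Delta y^{\sg}\|^2}{\|P_{y^\perp}\Delta y^{\mg}\|^2}
\toP c(p):=\frac{1-\Rad^{\sg}(p)}{1-\Rad^{\mg}(p)}\,R_A(p).
\end{equation}

\textup{\textbf{(Small $p$)}} As $p\to0$,
\begin{equation}\label{eq:small}
\boxed{c(p)=\frac{\pi}{\pi-2}+O(\sqrt p).}
\end{equation}
\end{theorem}

\subsection{Proof}\label{sec:proof}

\paragraph{Step 1: One weight.}
Corresponding entries of $\sqrt n\,W_1$ and $\sqrt n\,W_1'$ form i.i.d.\ copies of a centered pair $(g,g')$. Here $g$ is standard normal, and $g'$ is either $g$ negated with probability $p$, or $g+2\sqrt p\,\sign(g)$. In both cases $\E(g'-g)^2=4p$. Put $\alpha=\E[gg']$ and $\beta=(\E(g'-\alpha g)^2)^{1/2}$. Since $g'-\alpha g$ is orthogonal to $g$, we have $(\alpha-1)^2+\beta^2=4p$. With $\E|g|=\sqrt{2/\pi}$, this gives
\begin{equation}\label{eq:ab}
\begin{aligned}
\alpha_{\sg}&=1-2p, &\qquad \beta_{\sg}^2&=4p(1-p),\\
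\alpha_{\mg}&=1+2\sqrt{2p/\pi}, &\qquad \beta_{\mg}^2&=4p(1-2/\pi).
\end{aligned}
\end{equation}
In particular $\alpha,\beta>0$. Let $U,N$ be independent standard normals and put $V=\alpha U+\beta N$. Then $(U,V)$ is a Gaussian pair with the covariance of $(g,g')$.

\paragraph{Step 2: The wide limit.}
For $i\le m$, let $U_i$ and $V_i$ be the $i$th entries of $\sqrt n\,W_1\xhat$ and $\sqrt n\,W_1'\xhat$. The pairs $(U_i,V_i)$ are independent copies of the sum $S_n$ in Fact~\ref{fact:clt}, with $\xi_1=(g,g')$. Fix $s,t\in\R$ and set $h_i=s(U_i)_++t(V_i)_+$, so that $sy+ty'=W_2h/\sqrt n$. Given $h$, the $d$ entries of $W_2h$ are i.i.d.\ $N(0,\|h\|^2/m)$. Thus
\[
\frac nd\,\|sy+ty'\|^2\ \overset{\text{law}}{=}\ \frac{\chi^2_d}{d}\cdot\frac1m\sum_{i=1}^m h_i^2,
\]
with independent factors. The first has mean $1$ and variance $2/d$. By Fact~\ref{fact:clt}, the second has variance $O(1/m)$ and mean tending to $\E(sU_++tV_+)^2$. By Chebyshev's inequality,
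\begin{equation}\label{eq:wide}
\frac nd\,\|sy+ty'\|^2\toP\E(sU_++tV_+)^2,
\end{equation}
and the expectation of the left side has the same limit.

\paragraph{Step 3: Reflection.}
For all real $u,v$,
\begin{equation}\label{eq:reflect}
u_+v_++(-u)_+(-v)_+=(uv)_+=uv+(uv)_-.
\end{equation}
Apply this to $(U,U)$, $(V,V)$ and $(U,V)$, and take expectations. Since $(-U,-V)$ has the law of $(U,V)$,
\begin{equation}\label{eq:gram}
2\E[U_+^2]=1,\qquad 2\E[V_+^2]=\alpha^2+\beta^2,\qquad 2\E[U_+V_+]=\alpha+\kappa,
\end{equation}
where $\kappa:=\E[(UV)_-]$. By \eqref{eq:wide} and polarization, these three numbers are the limits in probability of $\|y\|^2$, $\|y'\|^2$ and $\langle y,y'\rangle$, each multiplied by $2n/d$. Since $\|P_{y^\perp}\Delta y\|^2=\|y'\|^2-\langle y,y'\rangle^2/\|y\|^2$, we obtain
\begin{equation}\label{eq:energies}
\frac{2n}{d}\|P_{y^\perp}\Delta y\|^2\toP\tau:=\beta^2-2\alpha\kappa-\kappa^2,
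\qquad
\frac{2n}{d}\|\Delta y\|^2\toP e:=4p-2\kappa.
\end{equation}
The event $U<0<V$ has positive probability, so $V_+$ is not a multiple of $U_+$. The Cauchy--Schwarz inequality for \eqref{eq:gram} is therefore strict, which says that $\tau>0$. Hence also $e\ge\tau>0$.

It follows that $\Rad(\Delta y)\toP1-\tau/e<1$. Step~2 with $(s,t)=(-1,1)$ shows that the ratio of expected energies tends to $R_A=e_{\sg}/e_{\mg}$. Finally, the left side of \eqref{eq:fixed} converges in probability to
\[
\frac{\tau_{\sg}}{\tau_{\mg}}
=\frac{\tau_{\sg}/e_{\sg}}{\tau_{\mg}/e_{\mg}}\cdot\frac{e_{\sg}}{e_{\mg}}=c(p).
\]
This proves the statement for fixed $p$.

\paragraph{Step 4: The area under a parabola.}
Condition on $N$. The parabola $u\mapsto u(\alpha u+\beta N)$ is negative on an interval of length $L=\beta|N|/\alpha$, where it encloses area $\alpha L^3/6$ with the axis. The density of $U$ is at most $1$ and $\E|N|^3\le\E N^4=3$, so
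\begin{equation}\label{eq:parabola}
0\le\kappa\le\E\int_{\R}\bigl(u(\alpha u+\beta N)\bigr)_-\,du
=\frac{\beta^3\,\E|N|^3}{6\alpha^2}\le\frac{\beta^3}{2\alpha^2}.
\end{equation}
As $p\to0$ we have $\alpha\to1$ and $\beta\le2\sqrt p$. Thus $\kappa=O(p^{3/2})$ and $\tau=\beta^2+O(p^{3/2})$. By \eqref{eq:ab},
\[
c(p)=\frac{4p(1-p)+O(p^{3/2})}{4p(1-2/\pi)+O(p^{3/2})}=\frac{\pi}{\pi-2}+O(\sqrt p).
\]
This is \eqref{eq:small}, and the proof is complete. \qed

\begin{remark}[Scope of the hypotheses]\label{rem:scope}
The condition $m/n\to\gamma$ was not used. Random inputs are also covered, provided they are independent of the weights and flips and $\|\xhat\|_\infty\toP0$. Indeed, Step~2 holds along every deterministic sequence satisfying (A2), hence uniformly over $\|\xhat\|_\infty\le\epsilon_n$ for any $\epsilon_n\to0$. Its expectations are bounded uniformly over all unit vectors, so we may condition on $\xhat$.
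\end{remark}

\subsection{Intuition: The Constant Belongs to a Single Weight}

A perturbed weight is a rescaled copy $\alpha g$ of the original plus a residual of variance $\beta^2$. Rescaling commutes with ReLU and is removed by RMSNorm. A sign flip puts a fraction $1-p$ of its energy into the residual, whereas a magnitude increase puts only $1-2/\pi$ there.

ReLU halves both residual energies to leading order, so it affects only the remainder in \eqref{eq:small}. With the identity as activation, Steps~1--2 give the limit $\beta_{\sg}^2/\beta_{\mg}^2=(1-p)\pi/(\pi-2)$ exactly. Under (A3)--(A4) the asymmetry is thus already present in a linear block, contrary to the interpretation in \cite[Section~6.4]{lei}.

\section{Beyond the Leading Constant}\label{sec:beyond}

Nothing in this section is needed for Theorem~\ref{thm:core}.

\subsection{Closed Form}

By \eqref{eq:energies}, every limit in the theorem is explicit once $\kappa$ is known. The value of $\kappa$ below is equivalent to the arc-cosine formula \cite{cho,giryes,gulcu}; we include its short derivation.

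\begin{proposition}[Exact limit]\label{prop:exact}
For every $p\in(0,1/2)$, with $\alpha,\beta$ as in \eqref{eq:ab},
\begin{equation}\label{eq:exact}
\kappa=\frac{\beta-\alpha\arctan(\beta/\alpha)}{\pi},
\qquad
c(p)=\frac{\beta_{\sg}^2-2\alpha_{\sg}\kappa_{\sg}-\kappa_{\sg}^2}{\beta_{\mg}^2-2\alpha_{\mg}\kappa_{\mg}-\kappa_{\mg}^2}.
\end{equation}
\end{proposition}

\begin{proof}
Write $(U,N)=r(\sin\phi,-\cos\phi)$, where $\phi$ is uniform and independent of $r$, and $\E r^2=2$. Then $-UV=r^2\sin\phi\,(\beta\cos\phi-\alpha\sin\phi)$. This has period $\pi$ in $\phi$, and on $(0,\pi)$ it is positive exactly when $\phi<\theta:=\arctan(\beta/\alpha)$. Hence
\[
\kappa=\frac2\pi\int_0^\theta\sin\phi\,(\beta\cos\phi-\alpha\sin\phi)\,d\phi
=\frac{\beta\sin^2\theta+\alpha\sin\theta\cos\theta-\alpha\theta}{\pi}.
\]
Now use $\alpha\sin\theta=\beta\cos\theta$ and $c(p)=\tau_{\sg}/\tau_{\mg}$.
\end{proof}

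\subsection{Corollary: The First Correction}

\begin{corollary}[Small-$p$ expansions]\label{cor:expansion}
As $p\to0$,
\[
\Rad^{\sg}=p-\frac{4p^{3/2}}{3\pi}+O(p^{5/2}),\qquad
\Rad^{\mg}=\frac2\pi+O(\sqrt p),\qquad
R_A=1+O(\sqrt p),
\]
and
\[
c(p)=\frac{\pi}{\pi-2}\left[1-\frac{4}{3\pi}\Bigl(1-\sqrt{1-2/\pi}\Bigr)\sqrt p+O(p)\right].
\]
\end{corollary}

\begin{proof}
Expanding the arctangent gives $\kappa=\beta^3/(3\pi\alpha^2)+O(p^{5/2})$. By \eqref{eq:energies}, the limiting radial fraction is
\[
1-\frac{\tau}{e}=\frac{(\alpha-1+\kappa)^2}{4p-2\kappa}.
\]
This equals $p-\kappa_{\sg}/2$ for sign flips and $2/\pi+O(\sqrt p)$ for the magnitude perturbation. Also $R_A=(2p-\kappa_{\sg})/(2p-\kappa_{\mg})$. These give the first three formulas. For the last, $\alpha=1+O(\sqrt p)$ gives $\tau=\beta^2\bigl(1-2\beta/(3\pi)+O(p)\bigr)$, and we substitute \eqref{eq:ab}.
\end{proof}

The first three formulas appear in \cite{lei}. Remark~1 of that paper writes
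\[
c(p)=\frac{\pi}{\pi-2}(1-p)\Bigl(1-\frac{4\sqrt p}{3\pi}\Bigr)\bigl(1+\varepsilon(p)\bigr)
\]
and leaves the sign and leading coefficient of $\varepsilon$ undetermined. Corollary~\ref{cor:expansion} gives $\varepsilon(p)=\frac{4}{3\pi}\sqrt{1-2/\pi}\,\sqrt p+O(p)$, so the coefficient is about $0.256$.

\subsection{Numerical Comparison}

Table~\ref{tab:numerics} sets the exact limits beside the simulations reported in \cite{lei}. The values of $c(p)$ agree to about $1.2\%$, and those of $\Rad^{\mg}$ to within $0.001$. The simulations have finite width, and some of the differences exceed their quoted error bars.

\begin{table}[H]
\centering
\caption{Limits from Proposition~\ref{prop:exact}, and the measurements of \cite{lei} at $n=2048$.}
\label{tab:numerics}
\begin{tabular}{@{}ccccc@{}}
\toprule
$p$ & $c(p)$, limit & $c(p)$, measured & $\Rad^{\mg}$, limit & $\Rad^{\mg}$, measured \\
\midrule
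0.01 & 2.668 & $2.639\pm0.012$ & 0.6421 & 0.6428 \\
0.02 & 2.614 & $2.583\pm0.010$ & 0.6441 & 0.6449 \\
0.05 & 2.479 & $2.465\pm0.010$ & 0.6477 & 0.6484 \\
0.10 & 2.292 & $2.299\pm0.008$ & 0.6511 & 0.6518 \\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison of Proofs}

Table~\ref{tab:compare} shows what takes the place of each part of the original argument. The saving comes from estimating the transverse energy directly, in terms of parameters $(\alpha,\beta)$ that describe both perturbations.

\begin{table}[H]
\centering
\caption{The two proofs of Theorem~\ref{thm:core}. Both use the central limit theorem.}
\label{tab:compare}
\small
\begin{tabular}{@{}p{0.22\textwidth}p{0.45\textwidth}p{0.25\textwidth}@{}}
\toprule
Task & In \cite[Appendix~A]{lei} & Here \\
\midrule
Second layer & Energy identity and angle-preservation lemma (Steps A1, B2) & One $\chi^2$ factor \\
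Sign-flip energy & Quadrant integral, Price's theorem and series expansions (Steps A2, A4--A6) & \eqref{eq:reflect} and \eqref{eq:parabola} \\
Magnitude energy & Four gate states (Step A7) & The same two formulas \\
Radial fractions & Two separate arguments, one through the Bussgang-ReLU lemma (Steps B3, B4) & Read off from \eqref{eq:energies} \\
\bottomrule
\end{tabular}
\end{table}

One could also shorten the original proof by quoting the arc-cosine kernel for both perturbations and expanding it at small angles. That route relies on the evaluation of a bivariate Gaussian integral. Section~\ref{sec:proof} needs neither the evaluation nor the expansion.

\subsection{Limitations}

\begin{enumerate}
\item \textbf{Order of limits}: As in \cite{lei}, the widths tend to infinity before $p$ tends to zero. We give no convergence rate in $n$.
\item \textbf{Scope}: We treat the core theorem of \cite{lei}. Its separate results on quantization error, depth and outlier features are not addressed.
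\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary}

For either perturbation, the normalized transverse energy converges to $\beta^2-2\alpha\kappa-\kappa^2$. Here $\beta^2$ is the residual variance of one perturbed weight, and $\kappa=O(p^{3/2})$ is the only correction introduced by ReLU. Dividing the two limits gives $\pi/(\pi-2)+O(\sqrt p)$.

\subsection{Open Problems}

Identity \eqref{eq:reflect} is specific to ReLU, and Step~2 concerns a single block. It remains to find equally short treatments of SiLU or GELU activations and of stacked residual blocks, the settings of problems O2 and O3 in \cite{lei}.

\end{document}
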